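# The Price of Uniform Spanning Trees in Online Graph Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare learners that see only uniform random spanning trees of an $n$-node graph with the optimal learner for the same graph and cutsize budget. With one tree, the best worst-case ratio between their numbers of mistakes is $\Theta(n^{1/3}\log n)$ on simple unweighted graphs and $\Theta(\sqrt n\log n)$ on weighted graphs. The lower bounds hold on graphs where two mistakes suffice. They remain polynomial for committees of up to $n^{1/3-\varepsilon}$ and $n^{1-\varepsilon}$ independent trees, respectively.

## 1 Introduction

In online graph prediction, the $n\ge2$ nodes of a connected graph $G=(V,E)$ carry hidden labels $\boldsymbol y\in\{-1,+1\}^n$. The nodes are presented in an arbitrary order, and the learner guesses each label before seeing it. Our graphs have no loops or parallel edges. Each edge $e$ has a weight $w_e>0$, and $G$ is *unweighted* if all weights are 1. A $\phi$-edge is an edge whose endpoints disagree, and the *cutsize* $\Phi_G(\boldsymbol y)$ is the total weight of the $\phi$-edges. For a spanning tree $T$, we write $\Phi_T(\boldsymbol y)$ for the number of $\phi$-edges in $T$.

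Herbster, Lever and Pontil [8] turn a spanning tree into a line, its *spine*, by a depth-first visit. They prove that, for every labelling and order, 1-Nearest Neighbor (1-NN) on the spine makes
$$\mathcal O\big(1+\Phi_T(\boldsymbol y)\log n\big)\tag{1}$$
mistakes. Cesa-Bianchi, Gentile and Vitale [2, 3] propose to take $T$ *uniform*, which on a weighted graph means with probability proportional to $\prod_{e\in T}w_e$. An edge $e$ then lies in $T$ with probability $w_er_e$, where $r_e$ is its effective resistance. Hence $\mathbb E\,\Phi_T(\boldsymbol y)$ equals the resistance-weighted cutsize $\Phi_R(\boldsymbol y)$, the sum of $w_er_e$ over the $\phi$-edges.

These authors also give a better predictor for trees. Later work treats weighted trees and committees of trees [4, 13], and shows that the approach is optimal up to logarithmic factors when the adversary's budget is a bound on $\Phi_R$ [4]. That budget is itself defined by the uniform tree, so it cannot tell us whether the uniform tree was a good choice.

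We therefore put the budget on the cutsize of $G$. For $K>0$, let $\mathrm{opt}(G,K)$ be the least worst-case number of mistakes of a deterministic learner that knows $G$ and is promised $\Phi_G(\boldsymbol y)\le K$. A *$k$-tree learner* receives $V$, $K$, and $k$ independent uniform spanning trees with the weights of their edges. It is told nothing else about $G$, but may use randomization and unlimited computation. The *competitive ratio* of a learner is the supremum of
$$\mathbb E[\text{number of mistakes}]\,\big/\,\mathrm{opt}(G,K)$$
over $n$-node graphs, budgets, labellings within budget, and orders, all fixed before the trees are drawn. We prove the following bounds on this ratio, where $C$ is an absolute constant.

| | unweighted graphs | weighted graphs |
|---|---|---|
| best 1-tree learner | $\Theta(n^{1/3}\log n)$ | $\Theta(\sqrt n\log n)$ |
| every $k$-tree learner | $\Omega\big(\frac{n^{1/3}}{k}\log\frac n{k^3}\big)$ for $n\ge Ck^3$ | $\Omega\big(\sqrt{n/k}\,\log\frac nk\big)$ for $n\ge Ck$ |

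The first row is attained by 1-NN on the spine. This bears on both questions of [2]: how to choose the tree, and how to predict on it. Once a uniform tree is drawn, no predictor improves the ratio of 1-NN by more than a constant. Changing the distribution of the tree, on the other hand, brings the ratio down to $\mathcal O(\log n)$ (Section 4).

The closest earlier examples come from the study of spectrally thin trees [1, 6]. The ladder in [1, Figure 3] is a multigraph with a nearly minimum cut whose edges all have resistance close to 1. It shows that $\Phi_R$ can be of order $\sqrt n$ on such a cut. We borrow its mechanism, namely long detours of high connectivity. However, a large $\Phi_R$ only weakens one upper bound, and does not stop a learner from recognizing the cut in the tree. Our construction also makes the cut statistically hard to locate. To our knowledge, the lower bounds for arbitrary $k$-tree learners and the matching upper bounds for $k=1$ are new.

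## 2 Prediction on a uniform spanning tree

We first bound how far $\Phi_R$ can exceed the optimal number of mistakes. Standard facts on electrical networks can be found in [11].

**Theorem 1** *Let $\Phi_G(\boldsymbol y)\le K$ and $\mathrm{opt}=\mathrm{opt}(G,K)$. Then $\Phi_R(\boldsymbol y)=\mathcal O(\sqrt{n\cdot\mathrm{opt}})$. If $G$ is unweighted with minimum degree $\delta_G$, then*
$$\Phi_R(\boldsymbol y)=\mathcal O\big(n^{1/3}\,\mathrm{opt}^{2/3}\big)\qquad\text{and}\qquad \Phi_R(\boldsymbol y)=\mathcal O\Big(\mathrm{opt}+\sqrt{n\cdot\mathrm{opt}/\delta_G}\Big).$$

The last bound supports the use of uniform trees on dense graphs: when $\delta_G=\Omega(n)$, they lose only the logarithm in (1).

Write $\partial(A)$ for the total weight of the edges leaving $A\subseteq V$. Let $d$ be the largest number of pairwise disjoint nonempty sets $A_1,\dots,A_d$ with $\sum_i\partial(A_i)\le K$. Since $\partial(V)=0$, we have $1\le d\le n$. Every labelling that is constant on each $A_i$ and equals $-1$ elsewhere is within budget. The adversary can thus force a mistake in each $A_i$, and
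$$d\le \mathrm{opt}(G,K).\tag{2}$$

Put $\lambda=K/(d+1)$, and call a nonempty set $A$ *light* if $\partial(A)\le\lambda$. There are at most $d$ pairwise disjoint light sets. Let $\delta=\max\{\lambda,\delta_G\}$ if $G$ is unweighted, and $\delta=1$ otherwise.

The proof goes through covers by resistance balls, which Herbster [7] used for a different algorithm. The first lemma shows that the quantity in his mistake bound also dominates $\Phi_R$.

**Lemma 2** *If every node is within effective resistance $\rho$ of some node of $S\subseteq V$, then $\Phi_R(\boldsymbol y)\le |S|+4\rho\,\Phi_G(\boldsymbol y)$.*

*Proof:* Let $L$ be the Laplacian of $G$ and $\boldsymbol x_i=(L^+)^{1/2}\boldsymbol e_i$, so that $r_{i,j}=\|\boldsymbol x_i-\boldsymbol x_j\|^2$. For $e=(i,j)$ put $\boldsymbol z_e=\boldsymbol x_i-\boldsymbol x_j$. Then
$$\sum_e w_e\boldsymbol z_e\boldsymbol z_e^\top=(L^+)^{1/2}L(L^+)^{1/2}\preceq I.$$
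Let $\Pi$ be the orthogonal projection onto the span of $\{\boldsymbol x_v:v\in S\}$. The display gives $\sum_e w_e\|\Pi\boldsymbol z_e\|^2\le\operatorname{tr}\Pi\le|S|$. By hypothesis $\|(I-\Pi)\boldsymbol x_i\|\le\sqrt\rho$ for every $i$, so $r_e\le\|\Pi\boldsymbol z_e\|^2+4\rho$. Multiply by $w_e$ and sum over the $\phi$-edges. □

The second lemma provides a small cover. It sweeps the level sets of a potential, a standard way of relating resistance to degree and connectivity (see [12]).

**Lemma 3** *Let $\rho\ge80/\lambda$, and let $S$ be a set of $N$ nodes whose pairwise effective resistances exceed $\rho$. Then*
$$N\le\max\Big\{4d,\ \frac{1280\,n}{\delta\lambda\rho}\Big\}.$$

*Proof:* Assume $N>4d$. For $v\in S$, let $f_v:V\to[0,1]$ be the potential that equals 1 at $v$, vanishes on $S\setminus\{v\}$, and is harmonic elsewhere. Let $c_v$ be the current it sends out of $v$.

Eliminating the nodes outside $S$ (taking the Schur complement of $L$) gives a connected network on $S$ with the same effective resistances. Its weights $c_{u,v}$ satisfy $\sum_{u\ne v}c_{u,v}=c_v$. Foster's identity $\sum_{\{u,v\}}c_{u,v}r_{u,v}=N-1$ therefore gives $\sum_vc_v<2N/\rho$.

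Since $\sum_vf_v\equiv1$, the sets $U_v=\{f_v>1/2\}$ are disjoint. Fewer than $N/2$ nodes $v\in S$ have $c_v>4/\rho$. Fewer than $N/4$ have $|U_v|>4n/N$. For at most $d<N/4$ of them, $U_v$ contains a light set. Fix a node $v$ with none of these properties and drop the subscript. Then
$$|U|\le\frac{4n}N,\qquad \gamma:=\frac c\lambda\le\frac4{\lambda\rho}\le\frac1{20}.$$

Let $1=a_1>\dots>a_p$ be the values of $f$ on $U$, and put $a_{p+1}=1/2$. For $j\le p$, the level set $\{f\ge a_j\}$ meets $S$ only in $v$, so the total current leaving it is $c$. This set is not light, and every edge leaving it has potential drop at least $a_j-a_{j+1}$. Hence
$$a_j-a_{j+1}\le\gamma\qquad(j=1,\dots,p).\tag{3}$$
Summing gives $1/2\le|U|\gamma\le16n/(N\lambda\rho)$. This proves the lemma when $\delta=1$.

Now let $G$ be unweighted and $x\in U$. As $\{x\}$ is not light, $x$ has at least $\delta$ neighbors. Its edges to nodes of lower potential leave $\{f\ge f(x)\}$, and so carry total current at most $c$. Its edges to nodes of higher potential, if any, leave $\{f>f(x)\}$, and the same bound applies. Thus
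$$\sum_{z\sim x}|f(z)-f(x)|\le2c .$$
It follows that at least $\delta/2$ neighbors of $x$ have potential within $4c/\delta\le4\gamma$ of $f(x)$.

Consider any interval $(\alpha,\alpha+10\gamma]\subseteq(1/2,1]$. By (3), some $x\in U$ has $f(x)\in[\alpha+5\gamma,\alpha+6\gamma]$. So at least $\delta/2$ nodes have their potential in the interval, and they all belong to $U$. There are $\lfloor1/(20\gamma)\rfloor\ge1/(40\gamma)$ disjoint such intervals. Therefore
$$\frac{4n}N\ge|U|\ge\frac{\delta}{80\gamma}\ge\frac{\delta\lambda\rho}{320}.\qquad\square$$

*Proof of Theorem 1:* Choose $\rho$ so that $\lambda\rho=80\max\{1,\sqrt{n/(\delta d)}\}$. Let $S$ be a maximal set of nodes with pairwise resistances exceeding $\rho$. Both lemmas apply to $S$, and $K=(d+1)\lambda$, so
$$\Phi_R(\boldsymbol y)\le4d+\frac{1280\,n}{\delta\lambda\rho}+4(d+1)\lambda\rho=\mathcal O\Big(d+\sqrt{nd/\delta}\Big).\tag{4}$$
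Together with (2) and $d\le n$, this gives the first and third bounds.

For the second, let $G$ be unweighted. If $\lambda\ge(n/d)^{1/3}$, then (4) is $\mathcal O(n^{1/3}d^{2/3})$ because $\delta\ge\lambda$. Otherwise we use $r_e\le1$ to get $\Phi_R(\boldsymbol y)\le K\le2d\lambda\le2n^{1/3}d^{2/3}$. □

## 3 A lower bound for prediction on uniform trees

We now show that these losses cannot be avoided, and neither can the logarithm in (1).

**Theorem 4** *There are absolute constants $c_0,C>0$ such that the following holds for every $k\ge1$ and every $k$-tree learner.*

*(i) If $n\ge Ck^3$, there are an unweighted $n$-node graph $G$, a budget $K$ with $\mathrm{opt}(G,K)\le2$, a labelling within budget, and an order, on which the expected number of mistakes is at least*
$$c_0\,\frac{n^{1/3}}k\,\log\frac n{k^3}.$$

*(ii) If $n\ge Ck$, the same holds with a weighted graph and the bound $c_0\sqrt{n/k}\,\log(n/k)$.*

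*The graph, the labelling and the order are fixed before the trees are drawn.*

The graph consists of many parallel branches, each with one hidden bottleneck. Every branch has high resistance, so a uniform tree almost always crosses its bottleneck, typically with one edge. The tree typically crosses each wide connection with one edge too, which makes the two kinds hard to tell apart.

**The host graph.** For an integer $h\ge13$, set
$$\ell=2^h,\qquad m=\ell^2,\qquad g=32k^2,\qquad K=mg,\qquad s=2K=64mk^2 .$$
We use two building blocks.

- A *cell* is a clique. In case (i) it has $2ks$ nodes. In case (ii) it has $\sqrt s=8k\ell$ nodes and edges of weight $ks$. Any two nodes of a cell are at resistance at most $1/(ks)$ within the cell.
- A *detour* is a graph with two terminals. In case (i) it consists of $16mk$ cliques of $s$ nodes joined in series, consecutive cliques sharing one node. Each clique contributes resistance $2/s$. In case (ii) it is a path of $32mk$ edges of weight $s$. The resistance between the terminals is $1/(2k)$ in both cases.

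Every cut of a cell or of a detour has weight larger than $K$.

The host graph $G_0$ has $m$ branches, which share two nodes $u^+,u^-$ and are otherwise disjoint. Branch $i$ has disjoint cells $Q_{i,0},\dots,Q_{i,\ell}$, with $u^-\in Q_{i,\ell}$, and a detour from $u^+$ to a node of $Q_{i,0}$. For $j=1,\dots,\ell$, the cells $Q_{i,j-1}$ and $Q_{i,j}$ are joined by $s$ distinct edges of weight 1. We call these edges *gate* $(i,j)$.

The number of nodes is at most $1152\,m^3k^3$ in case (i), and at most $48\,m^2k$ in case (ii). Take the largest $h$ for which the relevant bound is at most $n$. If $C$ is large enough, then $h\ge13$ and
$$mh=\Theta\Big(\frac{n^{1/3}}k\log\frac n{k^3}\Big)\ \text{ in case (i)},\qquad mh=\Theta\Big(\sqrt{\frac nk}\log\frac nk\Big)\ \text{ in case (ii)}.\tag{5}$$
To reach exactly $n$ nodes, enlarge the clique $Q_{1,0}$. This preserves the bounds on its resistances and cuts.

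**The hidden cut.** Draw $J=(J_1,\dots,J_m)$ uniformly from $\{1,\dots,\ell\}^m$. Independently for each $i$, keep a uniformly random set $F_i$ of $g$ edges of gate $(i,J_i)$, and delete the rest of that gate. Call the resulting graph $G$.

Removing $F_1\cup\dots\cup F_m$ splits $G$ into two components, one containing $u^+$ and the other $u^-$. Let $\boldsymbol y$ be $+1$ on the first and $-1$ on the second, so that $\Phi_G(\boldsymbol y)=mg=K$.

Any labelling within budget is constant on every cell and detour. It also agrees across every intact gate, since $s>K$. It is therefore constant on each of the two components, and $\mathrm{opt}(G,K)\le2$. In particular, $\boldsymbol y$ is given by the unique minimum cut of $G$.

Let $\tau(\cdot)$ denote the sum, over the spanning trees of a graph, of the products of their edge weights.

**Lemma 5** *For every outcome $G$ of this construction and every edge $e\in F_1\cup\dots\cup F_m$,*
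$$\frac1{g+2k}\le r_e\le\frac2g\qquad\text{and}\qquad\frac{\tau(G_0)}{\tau(G)}\le(2m)^m\exp(2m/k).$$

*Proof:* Suppose that $j\ge1$ edges of a gate are present, and take one node in each of its two cells. For each present edge, consider the unit flow between these nodes that crosses the gate through that edge and is electrical inside each cell. Average these $j$ flows. The gate contributes energy $1/j$, and by convexity each cell contributes at most $1/(ks)$. By Thomson's principle, the resistance between the two nodes is at most
$$\frac1j+\frac2{ks}.\tag{6}$$
Taking $j=g$ gives $r_e\le2/g$.

For the lower bound, let $e\in F_i$. Short $Q_{i,0}\cup\dots\cup Q_{i,J_i-1}$ into one node. Short all remaining nodes, except the nonterminal nodes of detour $i$, into another. What is left is $g$ unit edges in parallel with a detour of conductance $2k$. Rayleigh's monotonicity law gives $r_e\ge1/(g+2k)$.

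Finally, restore the deleted edges one at a time. By the matrix-tree theorem, adding a unit edge between nodes at resistance $r$ multiplies $\tau$ by $1+r$. By (6), restoring one gate multiplies $\tau$ by at most
$$\prod_{j=g}^{s-1}\Big(1+\frac1j\Big)\Big(1+\frac2{ks}\Big)\le\frac sg\exp(2/k)=2m\exp(2/k).$$
There are $m$ gates to restore. □

Let $\mathcal T=(T_1,\dots,T_k)$ be independent uniform spanning trees of $G$. The vector $J$ has entropy $mh$ bits. The next lemma shows that the trees reveal at most half of them.

**Lemma 6** *The mutual information satisfies $I(J;\mathcal T)\le mh/2$.*

*Proof:* Let $q_i=q_i(J,\mathcal T)$ be the number of edges of gate $(i,J_i)$ that occur in at least one of the trees. Given $G$, an edge $e\in F_i$ occurs in each tree independently with probability $r_e$. Inclusion–exclusion and Lemma 5 give
$$\mathbb E[q_i\mid G]\ \ge\ \sum_{e\in F_i}\Big(kr_e-\binom k2r_e^2\Big)\ \ge\ \frac{kg}{g+2k}-\frac{2k^2}g\ \ge\ k-\frac{4k^2}g\ =\ k-\frac18.\tag{7}$$

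Let $P_0$ be the law of $k$ independent uniform spanning trees of $G_0$. For any $k$-tuple $\mathcal T$ of spanning trees of $G_0$,
$$P(\mathcal T\mid G)=P_0(\mathcal T)\Big(\frac{\tau(G_0)}{\tau(G)}\Big)^k\,\mathbb 1\{T_1,\dots,T_k\subseteq G\}.$$
Fix $J$ and $\mathcal T$, and average over the sets $F_i$. The probability that $F_i$ contains $q_i$ prescribed edges is at most $(g/s)^{q_i}=(2m)^{-q_i}$. Since the $F_i$ are independent given $J$, Lemma 5 yields
$$\frac{P(\mathcal T\mid J)}{P_0(\mathcal T)}\le\exp(2m)\prod_{i=1}^m(2m)^{k-q_i}.$$
The expected logarithm of the left-hand side is $I(J;\mathcal T)$ plus the relative entropy of the law of $\mathcal T$ with respect to $P_0$. The latter is nonnegative. Using (7) and $\log_2(2m)=2h+1$, we obtain
$$I(J;\mathcal T)\le m\Big(\frac2{\ln2}+\frac{2h+1}8\Big)\le\frac{mh}2,$$
where the last step uses $h\ge13$. □

*Proof of Theorem 4:* The cell $Q_{i,j}$ has label $+1$ exactly when $j<J_i$. For $i=1,\dots,m$ in turn, present the $h$ nodes of a binary search for $J_i$, using one fixed node from each probed cell. Then present all other nodes. This order depends only on $J$. During the first $mh$ rounds, each presented node is determined by the labels already revealed, and these $mh$ labels determine $J$.

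Let $\omega$ be the learner's internal randomness, and let $Z\in\{0,1\}^{mh}$ record its mistakes in these rounds. From $(\mathcal T,\omega,Z)$ we can replay the rounds: the earlier labels give the next node and the prediction, and $Z$ then gives the true label. So $J$ is a function of $(\mathcal T,\omega,Z)$.

Let $\mu$ be the expected fraction of ones in $Z$, and let $H_2$ be the binary entropy function. Lemma 6, followed by subadditivity and concavity of entropy, gives
$$\frac{mh}2\le H(J\mid\mathcal T)=H(J\mid\mathcal T,\omega)\le H(Z)\le mh\,H_2(\mu).$$
Since $H_2(1/10)<1/2$, we have $\mu>1/10$. Hence some outcome $G$, with its labelling and order, causes at least $mh/10$ expected mistakes. The theorem follows from (5). □

The proof remains valid if the learner is also given $G_0$ and the distribution of $G$.

**Corollary 7** *For every fixed $k$, the best competitive ratio of a $k$-tree learner is $\Theta(n^{1/3}\log n)$ on unweighted graphs and $\Theta(\sqrt n\log n)$ on weighted graphs. Both orders are attained by 1-NN on the spine of a single tree.*

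*Proof:* The lower bounds follow from Theorem 4. For the upper bounds, take expectations in (1), and apply Theorem 1 together with $\mathrm{opt}(G,K)\ge1$. □

## 4 Prediction on other random trees

The polynomial loss comes from the uniform distribution, as two other distributions show. The arguments below adapt known ones: the analysis of random contraction [10], tree packing for minimum cuts [9], and weighting by edge connectivity [5].

The *random minimum spanning tree* is grown from the empty forest. At each step we add an edge joining two different components, chosen with probability proportional to its weight.

**Theorem 8** *Let $G$ be a weighted graph.*

*(i) Whenever $\Phi_G(\boldsymbol y)\le K$, the random minimum spanning tree satisfies $\mathbb E\,\Phi_T(\boldsymbol y)\le(1+4\ln n)\,\mathrm{opt}(G,K)$.*

*(ii) There is a distribution on spanning trees, depending only on $G$, such that whenever $\Phi_G(\boldsymbol y)\le K$,*
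$$\mathbb E\,\Phi_T(\boldsymbol y)\le\min\big\{2\,\Phi_R(\boldsymbol y),\ 8\,\mathrm{opt}(G,K)\big\}.$$

*By (1), 1-NN on the spines of these trees has competitive ratio $\mathcal O(\log^2n)$ and $\mathcal O(\log n)$, respectively.*

*Proof:* We use $d$ and $\lambda$ from Section 2.

(i) Suppose the forest has $q\ge d+1$ components. Any $d+1$ of them have total boundary larger than $K$. By averaging, the edges between components weigh more than $q\lambda/2$. The next edge is thus a $\phi$-edge with probability at most $2K/(q\lambda)\le4d/q$. There are only $d-1$ steps with $q\le d$. Summing gives $\mathbb E\,\Phi_T(\boldsymbol y)\le d+4d\ln n$, and we apply (2).

(ii) Let $\kappa_e$ be the least weight of a cut separating the endpoints of $e$. Under the weights $2w_e/\kappa_e$, every cut weighs at least 2. The fractional Tutte–Nash-Williams theorem (see [9]) states that any edge weights with this property dominate the edge probabilities of some random spanning tree. So we can choose $T$ with $\mathbb P(e\in T)\le2w_e/\kappa_e$ for all $e$. Shorting the two sides of a minimum cut for $e$ shows that $r_e\ge1/\kappa_e$, which gives the first bound.

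For the second, scan the edges with $\kappa_e\le\lambda/2$ in nondecreasing order of $\kappa_e$. Whenever the current edge lies in no cut selected so far, select a minimum cut separating its endpoints. Every scanned edge $e$ lies in a selected cut of weight at most $\kappa_e$. Hence the sum of $w_e/\kappa_e$ over scanned edges is at most the number of selected cuts.

Each selected cut strictly refines the partition of $V$ generated by the earlier ones. Thus $d$ selected cuts would produce at least $d+1$ classes of total boundary at most $d\lambda<K$, contradicting the definition of $d$. So at most $d-1$ cuts are selected.

The $\phi$-edges that were not scanned contribute at most $2K/\lambda=2(d+1)$ to the sum of $w_e/\kappa_e$. Therefore $\mathbb E\,\Phi_T(\boldsymbol y)\le2(3d+1)\le8d$, and (2) completes the proof. □

We have no upper bound matching Theorem 4 when $k$ grows with $n$. The theorem shows that a $k$-tree learner with polylogarithmic ratio needs $k\ge n^{1/3-o(1)}$ on unweighted graphs and $k\ge n^{1-o(1)}$ on weighted graphs. Whether that many trees suffice is left open.
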